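# Resonant Poles of KKL State Observers for Hyperbolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for learned Kazantzis–Kravaris/Luenberger (KKL) observers assume that the observer's injection has a Lipschitz inverse. This is known for fast poles. We ask for which poles in $(0,1)$ it can be achieved by making the observer deep enough. We consider a $C^2$ discrete-time system on an infinite, transitive, locally maximal hyperbolic set with one stable direction, and a scalar $C^1$ output for which some delay map has a Lipschitz inverse. The stable contraction rates of the periodic orbits span an interval, the *resonance band*. On both sides of the closed band, a finite depth suffices. At a pole inside the band, the answer is decided, for an open and dense set of outputs, by the signs of a series along tangent orbits. If the series has uniformly one sign, a finite depth again suffices. If it takes both signs, no depth does, and an arbitrarily small change of the output destroys injectivity at all depths at once. When some periodic orbit has a negative stable multiplier, the second alternative holds for every such output, throughout the open band except for a discrete set of poles. Area-preserving examples show both alternatives.

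## 1 Introduction

A KKL observer feeds the measured output to a stable linear filter and reads the state from the filter through a static map, the *decoder*. In data-driven synthesis the decoder is obtained by regression, and its regularity determines how errors in the data reach the state estimate. Tang [1] developed such a synthesis for measure-preserving systems using the *deep* observer, a cascade of $m$ first-order filters with a common pole $\beta$. The error bounds there assume a Lipschitz decoder, while $\beta$ may be anywhere in $(0,1)$. This raises the question of *which poles admit a Lipschitz decoder at some depth*.

**KKL observers and their decoders.** The local theory of Kazantzis and Kravaris [2] requires the poles to be non-resonant with the eigenvalues at an equilibrium. The global theory [3, 4] replaces this by distinguishability and a generic choice of sufficiently fast poles. The cascade was introduced, in continuous time, in [5]. Lipschitz decoders are known for sufficiently fast filters [6, 7], and so are the related embedding theorems for recurrent networks [8, 9, 10]. As noted in [9], such sufficient conditions do not say whether a moderate speed fails.

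**Slow filters driven by chaos.** A slow filter can increase the dimension of a chaotic attractor [11] and make the injection non-differentiable [12, 13]. One might therefore expect decoding to become steadily harder as the pole slows down. We show that it does not. Fast and slow poles both admit Lipschitz decoders, and the obstruction occurs between them, where the filter forgets at a rate at which the system itself contracts.

**Contributions and organization of this work.** We work on hyperbolic sets with one stable direction (Assumption 2), whose periodic orbits define a band $(\beta_-,\beta_+)$.

1. If the output is *indefinite* at a pole in the band (Definition 2), no depth gives a Lipschitz decoder. The same holds for every linear filter, of any order, whose poles are all real and of this kind (Theorem 2).
2. For a Lipschitz observable output (Assumption 1), a finite depth suffices outside the closed band, and also inside it when the output is *definite* (Theorem 1). At each pole in the band, the definite and indefinite outputs together form an open dense set (Proposition 1).
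3. For a dense subset of the indefinite outputs, the deep observer is non-injective at every depth (Theorem 3).

The non-resonance condition in Theorem 1(i) comes from the theory of quasi-hyperbolic cocycles [14]. The steering argument for Theorem 2 is in the spirit of the Paley–Weiss theorem on the values of lacunary series [15] and of blenders [16]. Lemma 1 is related to bounds on multiple roots of power series with bounded coefficients [17].

§2 gives the setting, §3 proves the existence results and §4 the obstructions. Examples and conclusions follow in §5 and §6.

**Notation.** For a tangent vector $v$ at $x$, we write $v_t=\mathrm Df^{-t}(x)v$, so $t\in\mathbb Z$ counts steps into the past. The Koopman operator is $Kg=g\circ f$. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

## 2 Preliminaries

Consider the system
$$x_{t+1}=f(x_t),\qquad y_t=h(x_t),$$
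where $f$ is a $C^1$ diffeomorphism of a closed Riemannian manifold $\mathbb M$ and $h\in C^1(\mathbb M)$ is scalar. The states lie in a compact set $\mathbb X=f(\mathbb X)$.

### 2.1 KKL observer

Let $A\in\mathbb R^{m\times m}$ have spectral radius below $1$, and let $z_{t+1}=Az_t+by_t$. Then $z_t-\zeta(x_t)\to0$ exponentially, where
$$\zeta=\sum_{\ell\ge0}A^\ell b\;h\circ f^{-(\ell+1)}.$$
The *deep observer* of depth $m$ and pole $\beta\in(0,1)$ has the components
$$\zeta_k=(1-\beta)^{k+1}(K-\beta)^{-(k+1)}h,\qquad 0\le k<m. \tag{1}$$

**Definition 1.** The observer is *Lipschitz decodable* if there is $c>0$ with $|\zeta(x)-\zeta(x')|\ge c\,d(x,x')$ for all $x,x'\in\mathbb X$.

**Remark 1.** For controllable $(A,b)$, this is the condition for a linear gain from measurement noise to estimation error. If it holds, the nearest-point decoder has error at most $(2/c)|z_t-\zeta(x_t)|$. Conversely, noise of size $O(|\zeta(x)-\zeta(x')|)$ over $m$ steps moves the filter state from $\zeta(x)$ to $\zeta(x')$.

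Since $f$ is bi-Lipschitz, we may test Definition 1 on $\zeta\circ f$. For a sequence $\varphi$, put
$$Z_\varphi=\sum_{\ell\ge0}\varphi(\ell)\,h\circ f^{-\ell}.$$
For the deep observer, $\zeta_k\circ f=Z_\varphi$ with $\varphi(\ell)=\binom{\ell}{k}\beta^{\ell-k}(1-\beta)^{k+1}$. Hence $\zeta\circ f$ is an invertible linear image of the *moments* $Z_{\ell^k\beta^\ell}$, $0\le k<m$.

More generally, suppose the eigenvalues of $A$ lie in $(0,1)$. Then $\zeta\circ f$ is a linear image of finitely many $Z_\varphi$ with $\varphi(\ell)=(\ell+1)^k\beta^\ell$ and $\beta$ an eigenvalue of $A$.

**Assumption 1** (Lipschitz observability). There are $N\ge1$ and $c_0>0$ such that
$$\max_{0\le\ell<N}|h(f^{-\ell}x)-h(f^{-\ell}x')|\ge c_0\,d(x,x')\qquad(x,x'\in\mathbb X).$$

This condition is open in the $C^1$ topology on $h$.

### 2.2 Hyperbolic sets

**Assumption 2.** The map $f$ is $C^2$. The set $\mathbb X$ is an infinite, transitive, locally maximal hyperbolic set, and its stable bundle $E^s$ has dimension one.

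If $E^s$ has a continuous $\mathrm Df$-invariant orientation, fix one and let $\mathbb S$ be the set of positive unit vectors in $E^s$. Otherwise let $\mathbb S$ be the set of all unit vectors in $E^s$. Put $Fv=v_1/|v_1|$.

On the full unit bundle, $F$ is a double cover of $f^{-1}|_{\mathbb X}$. It is therefore expansive, has the shadowing property and has dense periodic points. Each piece of its spectral decomposition covers $\mathbb X$, so there is either one piece or two invariant orientations. Thus $F$ is transitive on $\mathbb S$.

We use the following standard facts [18]. In them, $o(1)$ tends to zero with $\delta$, uniformly over orbits and times.

**(H1) Gluing.** For each small $\delta>0$ there is $\tau$ such that any finite list of $F$-orbit segments is followed within $\delta$, in order, by one orbit, with at most $\tau$ steps between segments. The first segment may be infinite to the left and the last infinite to the right. Any finite segment is followed within $\delta$ by a periodic orbit with at most $\tau$ extra steps.

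**(H2) Distortion.** If the orbits of $u,v\in\mathbb S$ are $\delta$-close on a time interval containing $0$, then on that interval
$$|u_t|=(1+o(1))|v_t|,\qquad \mathrm Dh\,u_t=\mathrm Dh\,v_t+o(1)|v_t|.$$
If the interval is $(-\infty,n]$ and $\delta$ is small and fixed, then $d(u,v)\to0$ uniformly as $n\to\infty$.

**(H3) Stable arcs.** Each $x\in\mathbb X$ is a limit of points $y\ne x$ of $\mathbb X\cap W^s_{\rm loc}(x)$. Let $v$ be the unit stable vector at $x$ pointing to $y$, and let $r_t$ be the length of the image under $f^{-t}$ of the stable arc from $x$ to $y$. As long as $r_0,\dots,r_t\le\delta$,
$$r_t=(1+o(1))r_0|v_t|,\qquad h(f^{-t}y)-h(f^{-t}x)=r_0\big(\mathrm Dh\,v_t+o(1)|v_t|\big).$$

**(H4) Product structure.** Suppose $d(f^{-t}x,f^{-t}x')\le\delta$ for $0\le t\le n$, with $\delta$ small. Then $W^s_{\rm loc}(x)\cap W^u_{\rm loc}(x')$ is a point $y\in\mathbb X$. With $r'_t=d(f^{-t}y,f^{-t}x')$, we have $r_t+r'_t\asymp d(f^{-t}x,f^{-t}x')$ for $0\le t\le n$, and $r'_t\le Cr'_i$ for $t\ge i\ge0$.

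### 2.3 The resonance band

Let Assumption 2 hold. A periodic orbit of period $k$ with stable multiplier $\sigma$ has *rate* $|\sigma|^{1/k}$. Let $\beta_-$ and $\beta_+$ be the infimum and supremum of these rates. Closing up orbit segments by (H1) and using (H2) gives
$$C^{-1}\beta_+^{-t}\le|v_t|\le C\beta_-^{-t}\qquad(v\in\mathbb S,\ t\ge0). \tag{2}$$

For $\beta\in(\beta_-,\beta_+)$ and $v\in\mathbb S$, define
$$W_\beta(v)=\sum_{t\in\mathbb Z}\beta^t|v_t|,\qquad G_\beta(v)=\sum_{t\in\mathbb Z}\beta^t\,\mathrm Dh\,v_t .$$
We call $v$ *resonant* if $W_\beta(v)<\infty$, and consider $G_\beta$ only on such vectors.

Resonant vectors exist. Choose periodic $p,q\in\mathbb S$ with
$$\operatorname{rate}(q)<\beta<\operatorname{rate}(p). \tag{3}$$
The weight $\beta^t|v_t|$ grows geometrically while the orbit follows $q$, and decays geometrically while it follows $p$. So every orbit that follows $q$ near $t=-\infty$ and $p$ near $t=+\infty$ is resonant.

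**Definition 2.** The output $h$ is *indefinite* at $\beta$ if $G_\beta$ takes both signs. It is *definite* at $\beta$ if, for some $c>0$, either $G_\beta\ge cW_\beta$ on all resonant vectors or $G_\beta\le-cW_\beta$ on all of them.

**Remark 2.** The functional $g\mapsto\sum_t\beta^t\mathrm Dg\,v_t$ is multiplied by $\beta$ when $g$ is replaced by $Kg$. On a $K$-invariant Sobolev kernel space that embeds in $C^1$, it is therefore represented by an eigenfunction of $K^*$ with eigenvalue $\beta$. The number $G_\beta(v)$ is the inner product of $h$ with that eigenfunction.

**Proposition 1.** *Let Assumption 2 hold.*

*(i) For each $\beta\in(\beta_-,\beta_+)$, the definite outputs and the indefinite outputs form two open sets whose union is dense in $C^1(\mathbb M)$.*

*(ii) Suppose that Assumption 1 holds and that $E^s$ has no invariant orientation, as happens when some stable multiplier is negative. Then $h$ is indefinite at all $\beta\in(\beta_-,\beta_+)$ outside a set with no accumulation point in this open interval.*

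*Proof.* (i) Openness follows from $|G_\beta(v)|\le\|\mathrm Dh\|_\infty W_\beta(v)$ and linearity in $h$. The outputs that are not indefinite form the set $\mathcal P\cup-\mathcal P$, where $\mathcal P=\{h:G_\beta\ge0\}$ is closed. The boundary of a closed set is nowhere dense, so it suffices to show that interior points of $\mathcal P$ are definite.

A resonant $v$ lies over a non-periodic orbit. Choose finitely many times carrying three quarters of $W_\beta(v)$. There is a sum of bump functions $\psi$ with $|\psi|,|\mathrm D\psi|\le2$ and $\mathrm D\psi\,v_t=|v_t|$ at those times. For the output $\psi$, the response at $v$ is at least $W_\beta(v)/4$. If $h$ is interior to $\mathcal P$, then $h-\epsilon\psi\in\mathcal P$ for some $\epsilon>0$ independent of $v$. Hence $G_\beta(v)\ge\epsilon W_\beta(v)/4$.

(ii) Here $\mathbb S=-\mathbb S$ and $G_\beta(-v)=-G_\beta(v)$, so one nonzero value is enough. Given a compact subinterval of the band, choose $p,q$ satisfying (3) throughout it, and glue them to obtain $v$. Then $G_\beta(v)$ is a Laurent series in $\beta$, convergent on an annulus containing the subinterval. Letting $y\to x$ in (H3) and using Assumption 1 gives $\max_{0\le t<N}|\mathrm Dh\,v_t|\ge c_0$. The series is thus nonzero and has finitely many zeros in the subinterval. ∎

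## 3 Existence of Lipschitz Decoders

The difference $\zeta(fx')-\zeta(fx)$ consists of the first $m$ moments of a scalar sequence. We first give a condition under which finitely many moments cannot all be small, and then verify it along pairs of orbits.

### 3.1 A moment inequality

**Lemma 1.** *Given $C\ge1$, $N\ge1$ and $\theta\in(0,1)$, there are $m$ and $c>0$ with the following property. Let $n\ge0$, let $w_0,\dots,w_n>0$, and let $(a_\ell)_{\ell\ge0}$ be real numbers such that:*

*(a) $C^{-1}\le w_{\ell+1}/w_\ell\le C$ for $\ell<n$;*

*(b) $|a_\ell|\le Cw_\ell$ for $\ell\le n$, and $|a_\ell|\le C\theta^{\ell-n}w_n$ for $\ell\ge n$;*

*(c) $\max_{0\le k<N}|a_{\ell+k}|\ge w_\ell/C$ for $\ell=0$ and for $\ell=n$;*

*(d) for all $0\le i\le j\le n$,*
$$\sum_{\ell=i}^ja_\ell\ge C^{-1}\sum_{\ell=i}^jw_\ell-C(w_i+w_j). \tag{4}$$

*Then $\max_{0\le k<m}\big|\sum_{\ell\ge0}\ell^ka_\ell\big|\ge c\,w_0$.*

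*Proof.* Fix $\epsilon>0$ with $\epsilon\le1/(8C^2)$ and $\theta e^\epsilon<1$. Call a function *$\epsilon$-slow* on an integer interval if it is positive there and its logarithm changes by at most $\epsilon$ per step.

*Step 1: a weighted form of (4).* If $Q$ is $2\epsilon$-slow on $[i,j]\subset[0,n]$, then
$$\sum_{\ell=i}^ja_\ell Q(\ell)\ge\frac1{2C}\sum_{\ell=i}^jw_\ell Q(\ell)-Cw_iQ(i)-Cw_jQ(j). \tag{5}$$
To see this, apply (4) to each maximal interval of $\{\ell\in[i,j]:Q(\ell)>s\}$ and integrate over $s>0$. An index $\ell>i$ is a left endpoint for a set of $s$ of length $(Q(\ell)-Q(\ell-1))_+\le2\epsilon Q(\ell)$. The index $i$ is a left endpoint for a set of length $Q(i)$. Right endpoints are treated in the same way, and $4C\epsilon\le1/(2C)$.

*Step 2: limits at the two ends.* Suppose the lemma fails. Then there is a sequence of data with $w_0=1$ along which every fixed moment tends to zero.

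We use the following fact: a nonzero, exponentially decaying sequence $(\alpha_t)_{t\in\mathbb Z}$ has a nonzero moment. Indeed, $\sum\alpha_te^{ut}$ is analytic near the imaginary axis and not identically zero. If $n$ were bounded along a subsequence, (a)–(c) would give a limit contradicting this fact. So $n\to\infty$.

Extend $a$ by zero to negative indices. Along a subsequence, both $(a_t,w_t)$ and $(a_{n-t}/w_n,\;w_{n-t}/w_n)$ converge pointwise in $t$. Each of the two limits $(\alpha,\omega)$ satisfies
$$\alpha\not\equiv0,\qquad\omega_0=1,\qquad|\alpha_t|\le C\omega_t\ \ (t\ge0),\qquad|\alpha_t|\le C\theta^{|t|}\ \ (t<0).$$

*Step 3: a polynomial for each end.* For each limit there are a polynomial $R$ and integers $0\le L\le T$ such that $R$ is $\epsilon$-slow on $[L,\infty)$ and
$$E:=\sum_{t<L}\alpha_tR(t)+\frac1{2C}\sum_{t=L}^T\omega_tR(t)-C\omega_LR(L)>0 .$$

First suppose that $\omega_t$ decays exponentially. Then some moment $\sum\alpha_tt^k$ is nonzero. Take $R(t)=\pm t^k+\eta t^{2k+2}$, with the sign and a small $\eta>0$ chosen so that $\sum\alpha_tR(t)>0$. Any sufficiently large $L=T$ works.

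Otherwise $\sum_{t\ge0}\omega_te^{\epsilon t}=\infty$. Take $L=0$ and let $R$ be a Taylor polynomial of $e^{\epsilon t}$ at $0$. It satisfies $R(0)=1$, $|R(t)|\le e^{\epsilon|t|}$, and $0\le R'\le\epsilon R$ on $[0,\infty)$. The first and last terms of $E$ are bounded independently of the degree. The middle term is as large as we wish when $T$ and the degree are large.

*Step 4: a test polynomial.* Use subscripts $1$ and $2$ for the left and right ends, and put
$$Q(\ell)=R_1(\ell)\,R_2(n-\ell)/R_2(n).$$
Its degree is fixed and its coefficients converge to those of $R_1$. Hence $\sum_\ell a_\ell Q(\ell)\to0$.

On the other hand, $Q$ is $2\epsilon$-slow on $[L_1,n-L_2]$. Apply (5) there and discard the positive terms with $T_1<\ell<n-T_2$. For fixed $t$ we have $R_i(n-t)/R_i(n)\to1$, and this ratio is bounded by a fixed polynomial in $|t|$. Dominated convergence, using (b), gives
$$\sum_\ell a_\ell Q(\ell)\ge E_1+o(1)+w_n\frac{R_1(n)}{R_2(n)}\big(E_2+o(1)\big)\qquad(n\to\infty).$$
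The right side eventually exceeds $E_1/2$, a contradiction. ∎

### 3.2 Non-resonant poles and definite outputs

**Theorem 1.** *Let Assumption 1 hold and let $\beta\in(0,1)$. The deep observer with pole $\beta$ is Lipschitz decodable at all sufficiently large depths in each of the following cases:*

*(i) no nonzero tangent vector $v$ at a point of $\mathbb X$ has $\sup_{t\in\mathbb Z}\beta^t|v_t|<\infty$;*

*(ii) Assumption 2 holds and $\beta\notin[\beta_-,\beta_+]$;*

*(iii) Assumption 2 holds, $\beta\in(\beta_-,\beta_+)$, and $h$ is definite at $\beta$.*

*Proof.* For $x\ne x'$ in $\mathbb X$, put
$$d_\ell=d(f^{-\ell}x,f^{-\ell}x'),\qquad w_\ell=\beta^\ell d_\ell,\qquad a_\ell=\beta^\ell\big(h(f^{-\ell}x')-h(f^{-\ell}x)\big).$$
Fix a small $\delta$, and let $n\ge0$ be the first index with $d_n>\delta$. Conditions (a)–(c) of Lemma 1 hold with $\theta=\beta$ and constants independent of the pair. This follows from the Lipschitz continuity of $f^{\pm1}$ and $h$, the boundedness of $h$, and Assumption 1.

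If no such $n$ exists, take any finite $n$, replace $a_\ell$ by zero for $\ell\ge n+N$, and let $n\to\infty$ in the conclusion of the lemma. This is legitimate because $a_\ell=O(\beta^\ell)$.

It remains to prove (4) for $a$ or for $-a$, with a uniform constant. This is trivial for $n=0$, so we may assume $d_\ell=O(\delta)$ on $[0,n]$.

(i) By compactness of the unit tangent bundle over $\mathbb X$, there is $T$ with $\max_{|t|\le T}\beta^t|v_t|>3|v|$ for all $v\ne0$. For small $\delta$, it follows that
$$\max_{|t|\le T}w_{\ell+t}\ge2w_\ell\qquad(0\le\ell\le n).$$
Starting at $\ell\in[i,j]$, make such jumps until the index leaves $[i,j]$. This must happen, since $w$ doubles at each jump. The exit point is within $T$ of $i$ or of $j$, so
$$w_\ell\le C\big(2^{-(\ell-i)/T}w_i+2^{-(j-\ell)/T}w_j\big).$$
Thus $\sum_{\ell=i}^jw_\ell\le C'(w_i+w_j)$. Together with $|a_\ell|\le Cw_\ell$, this gives (4) with a larger constant.

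(ii) We check the hypothesis of (i). The angle between $E^s$ and $E^u$ is bounded below, so stable and unstable vectors may be treated separately. For an unstable vector, $\beta^t|v_t|\to\infty$ as $t\to-\infty$. For a stable vector, (2) shows that $\beta^t|v_t|\to\infty$ as $t\to+\infty$ if $\beta>\beta_+$, and as $t\to-\infty$ if $\beta<\beta_-$.

(iii) Replacing $h$ by $-h$ if necessary, assume $G_\beta\ge cW_\beta$. Let $v\in\mathbb S$ and $i\le j$. Glue a left-infinite segment of $q$, the segment $[i,j]$ of $v$, and a right-infinite segment of $p$, with $p,q$ as in (3). The result is resonant. After rescaling it to match $|v_i|$, its total weight outside $[i,j]$ is at most $C(\beta^i|v_i|+\beta^j|v_j|)$. If the gluing precision is small in terms of $c$, then (H2) gives
$$\sum_{t=i}^j\beta^t\mathrm Dh\,v_t\ge\frac c2\sum_{t=i}^j\beta^t|v_t|-C\big(\beta^i|v_i|+\beta^j|v_j|\big). \tag{6}$$

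Now take $y$ from (H4) and split $a_\ell=a_\ell^s+a_\ell^u$, where $a^s_\ell=\beta^\ell(h(f^{-\ell}y)-h(f^{-\ell}x))$. The unstable part satisfies
$$\sum_{\ell=i}^j\big(|a_\ell^u|+\beta^\ell r'_\ell\big)\le Cw_i .$$
If $y\neq x$, the unit vector pointing from $x$ to $y$ lies in $\mathbb S$ or in $-\mathbb S$. For small $\delta$, (H3) and (6) give, with the corresponding sign,
$$\pm\sum_{\ell=i}^ja^s_\ell\ge\frac c4\sum_{\ell=i}^j\beta^\ell r_\ell-C(w_i+w_j).$$
This is trivial if $y=x$. Since $w_\ell\asymp\beta^\ell(r_\ell+r'_\ell)$, the last two displays give (4) for $\pm a$. ∎

## 4 Obstructions inside the Resonance Band

Throughout this section Assumption 2 holds. In the band, the weight of a stable perturbation can be raised or lowered by the choice of the past orbit. We use this freedom to cancel the components of the derivative of $\zeta$ one at a time.

### 4.1 Steering the derivative

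Let $\varphi_1,\dots,\varphi_M$ be distinct sequences of the form $(\ell+1)^k\beta^\ell$, where each $\beta$ lies in the band and $h$ is indefinite at it. Order them so that $\varphi_j(\ell)/\varphi_i(\ell)\to0$ for $j<i$. Let $\bar\beta$ be the largest pole, and fix $p,q$ satisfying (3) for all the poles. On the set
$$\mathbb V=\Big\{v\in\mathbb S:\limsup_{\ell\to\infty}|v_\ell|^{1/\ell}<1/\bar\beta\Big\},$$
the series
$$D_i(v)=\sum_{\ell\ge0}\varphi_i(\ell)\,\mathrm Dh\,v_\ell$$
converge absolutely. Every orbit that eventually follows $p$ lies in $\mathbb V$, so $\mathbb V$ is dense in $\mathbb S$.

**Lemma 2.** *For each $i$ there is $\kappa\in(0,1)$ with the following property. Given $v\in\mathbb V$, $r\ne0$ and $\eta>0$, there is $v'\in\mathbb V$ within $\eta$ of $v$ such that*
$$\frac{D_i(v')-D_i(v)}{r}\in[\kappa,1],\qquad|D_j(v')-D_j(v)|\le\eta\quad(j<i).$$

*Proof.* Write $\varphi=\varphi_i$, and let $\beta$ be its pole. Fix one resonant vector for each sign of $G_\beta$, and let $u$ be the one whose sign is that of $r$. Put $G=|G_\beta(u)|$ and $H=\|\mathrm Dh\|_\infty$.

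Choose $\delta$ so that the $o(1)$ terms in (H2) are at most $\min\{1/2,\,G/(8W_\beta(u))\}$. We will choose integers $L$, $n$ and $k$, in this order. By (H1), there is $v'$ whose orbit follows, within $\delta$:

- the orbit of $v$ on $(-\infty,n]$;
- the orbit of $q$ for $k$ steps, starting at some time $n'$;
- the orbit of $u$ on $[-L,L]$, with time $0$ of $u$ occurring at some time $s$;
- the orbit of $p$ forever.

Then $v'\in\mathbb V$. Put $V_\ell=\varphi(\ell)|v'_\ell|$ and $\varrho=V_s$.

*Step 1: the inserted part.* For large $n$, the ratio $\varphi(\ell+1)/\varphi(\ell)$ is uniformly close to $\beta$ on $\ell\ge n$. So $V_\ell$ grows geometrically along $q$ and decays geometrically along $p$. For each $L$ and all large $n$,
$$\sum_{n'\le\ell<s-L}V_\ell+\sum_{\ell>s+L}V_\ell\le C_1(V_{s-L}+V_{s+L})\le2C_1\varrho\big(\beta^{-L}|u_{-L}|+\beta^L|u_L|\big),$$
where $C_1$ does not depend on $L,n,k$. Since $u$ is resonant, we can fix $L$ so that $H$ times the right side is at most $\varrho G/8$, and also $H\sum_{|t|>L}\beta^t|u_t|\le G/8$.

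For $|t|\le L$, we have $\varphi(s+t)/\varphi(s)\to\beta^t$ as $n\to\infty$, uniformly in $k$. Together with (H2), this gives, for large $n$ and every $k$,
$$\Big|\sum_{\ell\ge n'}\varphi(\ell)\mathrm Dh\,v'_\ell-\varrho\,G_\beta(u)\Big|\le\frac{\varrho G}2,\qquad\sum_{\ell\ge n'}V_\ell\le C_2\varrho. \tag{7}$$

*Step 2: the amplitude.* By (H2), $\varrho$ is within a factor $C_3\ge1$ of $\varrho_k=\varphi(n+k)|v_n||q_k|$, where $C_3$ does not depend on $v,n,k$. As $k\to\infty$, $\varrho_k$ tends to infinity, with successive ratios bounded by a constant $C_4\ge1$. Also $\varrho_0\to0$ as $n\to\infty$, because $v\in\mathbb V$.

For large $n$, take the first $k$ with $\varrho_k\ge|r|/(2GC_3C_4)$. Then
$$4\kappa|r|\le\varrho G\le|r|/2,\qquad\kappa:=1/(8C_3^2C_4).$$
By (7), the part $\ell\ge n'$ of $D_i(v')$, divided by $r$, lies in $[2\kappa,3/4]$.

*Step 3: the remaining terms.* As $n\to\infty$, we have $v'\to v$ by (H2), and $|v'_\ell|\le C|v_\ell|$ for $0\le\ell<n'$. By dominated convergence, the part $\ell<n'$ of $D_j(v')$ tends to $D_j(v)$ for every $j\le i$. For $j<i$, (7) bounds the part $\ell\ge n'$ by
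$$HC_2\,\varrho\,\sup_{\ell\ge n}\varphi_j(\ell)/\varphi_i(\ell),$$
which tends to zero. Taking $n$ large proves the claim. We use the smaller of the two values of $\kappa$ obtained for the two signs. ∎

### 4.2 Failure of Lipschitz decoding

**Theorem 2.** *Let Assumption 2 hold. Suppose every eigenvalue of $A$ is a real number in $(\beta_-,\beta_+)$ at which $h$ is indefinite. Then the observer is not Lipschitz decodable, whatever its order and whatever $b$ is.*

*More precisely, let $\epsilon>0$ and let $\mathbb U\subset\mathbb S$ be open and nonempty. There is $v\in\mathbb U$, based at some $x$, such that*
$$|\zeta(fy)-\zeta(fx)|\le\epsilon\,d(x,y)$$
*for all $y\in\mathbb X\cap W^s_{\rm loc}(x)$ close enough to $x$.*

*Proof.* Write $\zeta\circ f$ as a linear image of $Z_{\varphi_1},\dots,Z_{\varphi_M}$, as in §2.1. Let $\epsilon'>0$, and start from any $v\in\mathbb V\cap\mathbb U$.

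Treat $i=1,\dots,M$ in turn. An application of Lemma 2 with $r=-D_i(v)$ multiplies $|D_i|$ by at most $1-\kappa$. Finitely many applications make $|D_i|<\epsilon'$. At each one, choose $\eta$ so small that $v$ stays in $\mathbb U$ and the inequalities $|D_j|<\epsilon'$ for $j<i$ persist. We end with $v\in\mathbb V\cap\mathbb U$ satisfying $|D_i(v)|<\epsilon'$ for all $i$.

For $y$ as in (H3), we have
$$|h(f^{-\ell}y)-h(f^{-\ell}x)|\le Cr_0|v_\ell|\qquad\text{for all }\ell\ge0 .$$
Indeed, (H3) gives this until $r_\ell$ first exceeds $\delta$. From then on $r_0|v_\ell|$ is bounded below by a positive constant, by (2), and $h$ is bounded.

Since $r_0/d(x,y)\to1$, dominated convergence gives
$$\frac{|Z_{\varphi_i}(y)-Z_{\varphi_i}(x)|}{d(x,y)}\longrightarrow|D_i(v)|\qquad(y\to x).$$
Take $\epsilon'$ small in terms of $\epsilon$. Points $y\ne x$ arbitrarily close to $x$ exist by (H3), so Definition 1 fails. ∎

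Combining Theorems 1 and 2 with Proposition 1(ii) gives the following.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and suppose some periodic orbit has a negative stable multiplier. Exclude the poles $\beta_\pm$ and the discrete set of Proposition 1(ii). For every other $\beta\in(0,1)$, the deep observer is Lipschitz decodable at some depth if and only if $\beta\notin(\beta_-,\beta_+)$.*

**Remark 3.** Lipschitz decodability passes to invariant subsets. Theorem 2 therefore also applies to any non-hyperbolic system that contains a set satisfying Assumption 2, with the band and the indefiniteness taken on that set.

### 4.3 Failure of injectivity

**Theorem 3.** *Let Assumption 2 hold with $f\in C^r$, $2\le r<\infty$, and let $h\in C^r$ be indefinite at $\beta\in(\beta_-,\beta_+)$. Every $C^r$ neighborhood of $h$ contains an output for which the deep observer with pole $\beta$ is non-injective on $\mathbb X$ at every depth.*

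*Proof.* Choose $\epsilon>0$ so small that the closed $C^r$ ball of radius $\epsilon$ about $h$ lies in the neighborhood and consists of indefinite outputs. Starting from $h_0=h$, we construct outputs $h_m$ with $\|h_m-h_{m-1}\|_{C^r}<2^{-m}\epsilon$, and pairs $x_m\ne y_m$. We require that, for every $j\le m$, the depth-$j$ map $\zeta\circ f$ of $h_m$ agrees at $x_j$ and $y_j$. The limit of $h_m$ then has the stated property.

The requirements for $j<m$ are finitely many linear equations on the output, each continuous in the $C^0$ norm. Let $\mathcal K$ be the space of $\chi\in C^r$ for which $(K-\beta)^m\chi$ satisfies them. By (1), the depth-$m$ map of this output is
$$\zeta\circ f=B\,(\chi\circ f,\dots,\chi\circ f^m) \tag{8}$$
for a fixed invertible matrix $B$.

Fix $u\in\mathbb S$ over a non-periodic point. The map $\chi\mapsto(\mathrm D\chi\,u_{-1},\dots,\mathrm D\chi\,u_{-m})$ sends $\mathcal K$ onto $\mathbb R^m$. Otherwise, a nontrivial combination of derivatives at $m$ distinct points would vanish on $\mathcal K$. It would then be a combination of the equations defining $\mathcal K$, hence $C^0$-continuous, which is impossible.

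Choose $\chi_1,\dots,\chi_m\in\mathcal K$ with linearly independent images. Consider the matrix whose columns are the difference quotients of (8), for these $\chi_i$, between $x$ and $y\in W^s_{\rm loc}(x)$. Its inverse is uniformly bounded when the stable vector at $x$ lies in a small neighborhood $\mathbb U$ of $u$ and $y$ is close to $x$.

Theorem 2 supplies such a pair $(x_m,y_m)$ at which the difference quotient for $h_{m-1}$ is as small as we wish. We can therefore cancel it exactly by setting
$$h_m=h_{m-1}+\sum_ic_i(K-\beta)^m\chi_i$$
with arbitrarily small $c_i$. The earlier equations are preserved because $\chi_i\in\mathcal K$. ∎

**Remark 4.** If $h$ satisfies Assumption 1, so does a sufficiently close perturbation. Thus, even when a fixed window of past outputs determines the state with a Lipschitz inverse, the deep observer need not be injective at any depth. Theorem 1 of [1] asserts injectivity for every $\beta\in(0,1)$. If its distinguishability hypothesis is read as separation by a fixed window, it needs a further condition on the pole or on the output, such as those in our Theorem 1.

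## 5 Area-Preserving Examples

For $0<\gamma<2$, consider the two maps of the torus $\mathbb R^2/\mathbb Z^2$ given by
$$f_\pm(x_1,x_2)=\Big(\pm\big(4x_1+\tfrac{\gamma}{2\pi}\sin2\pi x_1\big)-x_2,\ x_1\Big).$$
Both preserve area. A tangent orbit has the form $v_t=(\xi_t,\xi_{t+1})$, where
$$\xi_{t-1}+\xi_{t+1}=\pm c_t\xi_t,\qquad c_t=4+\gamma\cos\big(2\pi(f_\pm^{-t}x)_1\big). \tag{9}$$
Since $c_t\ge4-\gamma>2$, the cone $|\xi_t|\ge|\xi_{t+1}|$ is invariant and expanded under $\mathrm Df_\pm$, and the complementary cone under its inverse. So both maps are Anosov, and Assumption 2 holds on the whole torus. Assumption 1 holds for an open dense set of smooth outputs by Takens' theorem [19].

Let $s(c)=(c-\sqrt{c^2-4})/2$. For a stable vector, the ratios $\rho_t=\pm\xi_t/\xi_{t+1}$ satisfy $\rho_t=1/(c_t-\rho_{t-1})$ and lie in $[s(4+\gamma),s(4-\gamma)]$. The two endpoints are attained at the fixed points $(0,0)$ and $(\frac12,\frac12)$. Both maps therefore have the band
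$$(\beta_-,\beta_+)=\big(s(4+\gamma),\,s(4-\gamma)\big).$$

### 5.1 A forbidden band

The stable multipliers of $f_-$ at the fixed points are negative, so Corollary 1 applies. For $\gamma=1.99$, the band is approximately $(0.172,0.905)$. For every output satisfying Assumption 1:

| Pole | Lipschitz decoder for the deep observer |
|---|---|
| $0<\beta\le0.17$ | exists at a finite depth |
| $0.18\le\beta\le0.90$, with finitely many exceptions | exists at no depth |
| $0.91\le\beta<1$ | exists at a finite depth |

### 5.2 A definite output

For $f_+$, orient $E^s$ by $\xi_t>0$, so that $\xi_t\asymp|v_t|$ on $\mathbb S$. Take $h=\sin(2\pi x_1)/2\pi$. Then $\gamma\,\mathrm Dh\,v_t=(c_t-4)\xi_t$, and summing (9) against $\beta^t$ gives
$$\gamma\,G_\beta(v)=\big(\beta+\beta^{-1}-4\big)\sum_{t\in\mathbb Z}\beta^t\xi_t .$$
Hence $h$ is definite at every pole in the band other than $2-\sqrt3$. At such a pole, all sufficiently $C^1$-close outputs are definite as well. Those satisfying Assumption 1 are Lipschitz decodable at a finite depth, by Theorem 1(iii). The sign condition in Theorem 2 therefore cannot be dropped.

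## 6 Conclusions

The non-resonance condition of the local KKL theory has a counterpart on hyperbolic sets with one stable direction. There the map $\zeta$ always exists, and resonance affects its inverse. For Lipschitz observable outputs, depth compensates for any pole in $(0,1)$ outside the closed band of stable periodic rates. Inside the band, it compensates when the output is definite and fails when the output is indefinite. The Lipschitz hypothesis in data-driven error bounds thus restricts the choice of pole, and no increase in depth or in the amount of data removes this restriction.

We have not treated the two endpoints of the band, outputs that are neither definite nor indefinite, complex poles, or resonance in stable bundles of higher dimension. The depth in Theorem 1 comes from a compactness argument and is not explicit.
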